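# A SHARP SMOOTHNESS THRESHOLD FOR AUTOREGRESSION WITH MULTIPLICATIVE VOLATILITY AND ROUGH ADDITIVE MEAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Härdle and Nielsen (1999) constructed jointly asymptotically normal estimators of an additive mean and a multiplicative volatility, assuming at least two derivatives of every mean component. We study how much smoothness the mean really needs. The mean components have Hölder exponent $s\le 1$ and the log-volatility components have exponent $\beta\ge1$. The process is geometrically mixing, and the unknown innovation density belongs to a compact class of positive analytic densities with four moments. The volatility factors of the last lag and of at least one other lag are non-constant. Under these conditions joint asymptotic normality, after centring by the smoothing bias, holds at the univariate rate $n^{-\beta/(2\beta+1)}$ whenever $s>\beta/(4\beta+4)$. This is below the barrier $\beta/(4\beta+2)$ known from univariate regression. If normal innovations are allowed and the bounds defining the class are large enough, the threshold is sharp, and the minimax exponent for the volatility is $\min\{\beta/(2\beta+1),4s/(4s+1)\}$. If they are excluded, or if three factors are non-constant, every $s>0$ suffices.

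**Keywords.** Additive mean; geometric mixing; minimax rate; minimum distance; multiplicative volatility; quadratic functional.

## 1. INTRODUCTION

The risk of a financial series is measured by its conditional variance, and to estimate it one must first account for the conditional mean. Little is usually known about the mean, so it matters how much has to be assumed about it. Nonparametric versions of Engle's (1982) model with one lag and a smooth mean were treated by Härdle and Tsybakov (1997) and Fan and Yao (1998). For several lags, Yang *et al.* (1999) proposed the model

$$Y_i=m(X_i)+\sigma(X_i)\xi_i,\qquad X_i=(Y_{i-1},\dots,Y_{i-d}),\tag{1.1}$$

$$m(x)=c_m+\sum_{\alpha=1}^d m_\alpha(x_\alpha),\qquad v(x)=\sigma^2(x)=c_v\prod_{\alpha=1}^d v_\alpha(x_\alpha).\tag{1.2}$$

Their main theorem gives joint asymptotic normality of marginal integration estimators at the univariate rate. It requires two or more Lipschitz derivatives of all components and of the stationary density.

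Kim and Linton (2004) gave a computationally cheaper method for such models. For the mean alone, Wang and Yang (2007) obtained oracle efficiency with nuisance components that are only Lipschitz; see Liu *et al.* (2013) for models with a link function. Components of unequal smoothness in independent regression were studied by Wahl (2014) and van de Geer and Muro (2014). Deng *et al.* (2026) give near-minimax rates for nonparametric GARCH models with zero mean.

Sharp results on the effect of a rough mean are available for independent observations. In univariate regression with an $s$-Hölder mean and a $\beta$-Hölder variance, the rate $n^{-\beta/(2\beta+1)}$ is attainable exactly when $s\ge\beta/(4\beta+2)$ (Wang *et al.*, 2008; Shen *et al.*, 2020). For a constant variance, Shen *et al.* found the rate $n^{-4s/(4s+1)}\vee n^{-1/2}$, and extended it to additive means under further conditions on the design. Aronow and Lopatto (2026) and Dobriban *et al.* (2026) treat a constant variance with multivariate design. In (1.1) there is the added difficulty that the design density is generated by the mean, and is in general just as rough.

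We estimate the components on a compact interval, which after an affine change of $Y$ is $J=[0,1]$. The structure (1.2) is required only on $J^d$; elsewhere $m$ and $v>0$ are measurable. Put $w_\alpha=\log v_\alpha$ and identify the components by $\int_Jm_\alpha=\int_Jw_\alpha=0$. Fix $d\ge2$, $0<s\le1$, $\beta\ge1$ and $L\ge1$. An integer Hölder exponent $j$ means that the derivative of order $j-1$ is Lipschitz.

**(A1)** The $\xi_i$ are i.i.d., independent of the past, with density $p\in\mathcal P$. Each member of $\mathcal P$ is positive and real analytic, with mean 0 and variance 1. The class $\mathcal P$ is closed under locally uniform convergence, $\xi^4$ is uniformly integrable over it, and $\sup_{\mathcal P}\int|p^{(j)}|<\infty$ for each $j$.

**(A2)** $|c_m|$, $|\log c_v|$, $\|m_\alpha\|_{C^s(J)}$ and $\|w_\alpha\|_{C^\beta(J)}$ are at most $L$.

**(A3)** The process is stationary, $P(X_i\in J^d)\ge1/L$, and its absolute regularity coefficient at lag $j$ is at most $Le^{-j/L}$.

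**(A4)** Lag $d$ and at least one other lag are *active*, meaning that $\max_Jw_\alpha-\min_Jw_\alpha\ge1/L$.

Assumption (A1) admits the normal and logistic laws and Student laws with more than four degrees of freedom. It also admits infinite-dimensional classes, such as the standardized laws obtained by convolving a fixed normal law with laws of bounded fifth absolute moment. Assumption (A4) says that the volatility is a true product and that its order is $d$. Sometimes we add the following.

**(A5)** Either (a) at least three lags are active, or (b) $\mathcal P$ does not contain the normal density.

Let $\Theta$ be the class of models $\theta$ satisfying (A1)–(A4), and also (A5a) when that is assumed. Write

$$r_n=n^{-\beta/(2\beta+1)},\qquad \bar r_n=n^{-4s/(4s+1)}.$$

Under (A1)–(A4) we show that $v$ is estimable at rate $r_n+\bar r_n$, up to an arbitrarily small power of $n$. If $s>\beta/(4\beta+4)$, or if (A5) holds, the component estimators are jointly asymptotically normal at the exact rate $r_n$ after centring by the smoothing bias. The rate $r_n+\bar r_n$ is a lower bound under (A1)–(A4) when $\mathcal P$ contains the normal density and $L$ is large.

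The reason for these rates can be put informally. Rapid oscillations of an additive mean imitate an additive contribution to the variance. With two active lags, a product $v_1v_d$ can absorb only two such contributions, namely multiples of $v_1$ and of $v_d$. Thus only two numbers, rather than a whole function, are confounded with the mean. Quadratic statistics recover them at rate $\bar r_n$, and (A5) removes the confounding altogether. In an autoregression, however, the oscillations at one lag also move the later regressors. We handle this by expanding to high order and treating all local moments of the oscillations as nuisance functions. The changing volatility separates them from one another.

Several ingredients are borrowed. We use minimum distance estimation (Wolfowitz, 1957), a one-step correction in the spirit of Linton (1997), and quadratic statistics of the kind used by Bickel and Ritov (1988) and Robins *et al.* (2008). Expansions in the moments of a small disturbance are familiar from measurement error models (Chesher, 1991; Evdokimov and Zeleneev, 2023). The exceptional role of the normal law has precedents in Reiersøl (1950) and Mackey *et al.* (2018).

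Section 2 defines the estimators and states the theorems. Section 3 applies them to the specification that Yang *et al.* fitted to exchange rates. Section 4 contains the proofs.

## 2. THE ESTIMATORS

We make the following assumption on the kernel and the bandwidths.

**(A6)** The kernel $K$ is Lipschitz and supported in $[-1,1]$, with $\int K=1$ and $\int u^jK(u)\,du=0$ for integers $1\le j<\beta$. The bandwidths are $h=h_0n^{-1/(2\beta+1)}$, $H=h^{1/2}$ and $g=h^\eta$, where $0<\eta\le s/(40d^2)$.

Write $K_h(u)=K(u/h)/h$ and $K_h*f(x)=\int K_h(u-x)f(u)\,du$. Fix the integers

$$k=\lceil 10d(2\beta+1)/(\eta s^2)\rceil,\qquad N=(k+5)d.$$

We observe $Y_{1-N},\dots,Y_n$. A value of the window $(Y_i,\dots,Y_{i-N})$ is denoted by $y=(y_0,\dots,y_N)$, and

$$\bar y_j=(y_{j+1},\dots,y_{j+d}),\qquad \chi_r=1\{y_1,\dots,y_r\in J\},\qquad\chi=\chi_N.$$

Let $P_\theta$ be the law of a window and $P_n$ the empirical law of the $n$ windows. Let $P_{n,\ell}$ be the restriction of $P_n$ to $\{y_0^2\le(n\ell)^{1/2}\}$. We write $\mu(F)=\int F\,d\mu$.

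The first step matches two families of statistics. A *rectangle* is a product of intervals $A\subset\mathbb R\times J^{2d-1}$ in the coordinates $y_0,\dots,y_{2d-1}$. For a signed measure $\mu$ put

$$\rho_\ell(\mu)=\ell^{-1}\sup|\mu(y_0^j1_A\chi_r)|.$$

The supremum is over $j\in\{0,1,2\}$, $3d\le r\le N$, and rectangles for which one of the sides $1,\dots,d$ has length at most $\ell$.

Next divide $J$ into $B=\lceil n^{2/(4s+1)}\rceil$ equal bins $J_l$, and put

$$Q_{\alpha,\theta}(F,F')=B\sum_{l=1}^BP_\theta(F\chi1\{y_\alpha\in J_l\})\,P_\theta(F'\chi1\{y_\alpha\in J_l\}).$$

To define the empirical version $Q_{\alpha,n}$, keep the windows whose index is a multiple of $\lceil\log^2n\rceil$. Replace the first $P_\theta$ by the empirical law of the first half of these windows, and the second by that of the second half.

Set $\zeta_\ell=(n\ell)^{-1/2}\log^4n$ and $\zeta_Q=(n^{-1/2}+\bar r_n)\log^4n$. The first-step estimator is a model $\theta^*\in\Theta$ such that

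$$\rho_\ell(P_{n,\ell}-P_{\theta^*})\le\zeta_\ell\qquad(\ell=h,H),\tag{2.1}$$

$$\sup_{\alpha,A,A'}|Q_{\alpha,n}(1_A,1_{A'})-Q_{\alpha,\theta^*}(1_A,1_{A'})|\le\zeta_Q.\tag{2.2}$$

Under (A5) we drop (2.2) and set $\zeta_Q=0$. For measurability, fix a sequence in $\Theta$ that is dense for these distances; one exists because $L^1\{(1+y_0^2)dy\}$ is separable. Take the first term satisfying the constraints, or the first term if none does. Quantities belonging to $\theta^*$ carry a star.

The second step corrects $\theta^*$ at a point $x\in(0,1)^d$. Let $\varphi$ be the density of $(y_1,\dots,y_{2d-1})$ under the measure $\chi P_\theta$. Define

$$\xi^{(j)}=\frac{y_j-m(\bar y_j)}{\sigma(\bar y_j)},\qquad S_l(j)=\frac{(-1)^lp^{(l)}(\xi^{(j)})}{\sigma(\bar y_j)^l\,p(\xi^{(j)})},\qquad S^b=\prod_{j=1}^{d-1}S_{b_j}(j).$$

Let $\mathfrak B_\alpha$ be the set of multi-indices $b\in\mathbb N_0^{d-1}$ with $|b|\le k$ and $b_j=0$ for $j\ge\alpha$. With $\sigma=\sigma(\bar y_0)$ and $1\le c\le k$, put

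$$R_{\alpha c}=\big((\sigma^{-c}S^b)_{b\in\mathfrak B_\alpha},\,1\big)^{\rm T},\qquad M_{\alpha c}(y_\alpha)=\int R_{\alpha c}R_{\alpha c}^{\rm T}\varphi\,dy_{-\alpha}.$$

Here $dy_{-\alpha}$ integrates all of $y_1,\dots,y_{2d-1}$ except $y_\alpha$ over $J$. These matrices are invertible by Lemma 4.2.

Let $W_{\alpha1}$ be the coordinate $b=0$ of $M_{\alpha1}(x_\alpha)^{-1}R_{\alpha1}$, and let $W_{\alpha2}$ be twice the last coordinate of $M_{\alpha2}(x_\alpha)^{-1}R_{\alpha2}$. Put

$$\psi_1(t)=t,\qquad\psi_2(t)=(t^2-1)/2,\qquad F_{\alpha c}=W_{\alpha c}\psi_c(\xi^{(0)})\quad(c=1,2).$$

A tilde denotes smoothing at bandwidth $g$ in the variables that range over $J$. That is, the function is extended by nearest-point projection onto the cube, and then convolved with a fixed smooth compactly supported product probability kernel scaled by $g$. Our estimators are

$$\hat m_\alpha(x_\alpha)=K_h*m^*_\alpha(x_\alpha)+(P_{n,h}-P_{\theta^*})\{K_h(y_\alpha-x_\alpha)\tilde F^*_{\alpha1}\chi\},$$

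$$\hat w_\alpha(x_\alpha)=K_h*w^*_\alpha(x_\alpha)+(P_{n,h}-P_{\theta^*})\{K_h(y_\alpha-x_\alpha)\tilde F^*_{\alpha2}\chi\},$$

together with $\hat v_\alpha=\exp\hat w_\alpha$, $\hat m=c_m^*+\sum\hat m_\alpha$ and $\hat v=c_v^*\prod\hat v_\alpha$.

We begin with the rate of the first step, which holds for every $s$.

**THEOREM 1.** *Under (A1)–(A4) and (A6),*

$$\inf_{\theta\in\Theta}\Pr{}_\theta\Big\{\sup_{J^d}|v^*-v|\le n^\eta(r_n+\bar r_n)\Big\}\to1.$$

*Under (A5) the term $\bar r_n$ may be omitted.*

The main result is the joint limit law.

**THEOREM 2.** *Assume (A1)–(A4) and (A6). Assume also either (A5), or*

$$s>\frac{\beta}{4\beta+4}\quad\text{and}\quad 4d\eta<\frac{4s(2\beta+1)}{4s+1}-\beta.\tag{2.3}$$

*Then, for $\theta\in\Theta$ and $x\in(0,1)^d$, the vectors*

$$(nh)^{1/2}\begin{pmatrix}\hat m_\alpha(x_\alpha)-K_h*m_\alpha(x_\alpha)\\ \hat w_\alpha(x_\alpha)-K_h*w_\alpha(x_\alpha)\end{pmatrix},\qquad\alpha=1,\dots,d,$$

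*converge jointly to independent $\mathrm N(0,\Sigma_\alpha)$ vectors, where*

$$(\Sigma_\alpha)_{cc'}=\|K\|_2^2\,E\{\psi_c(\xi)\psi_{c'}(\xi)\}\int W_{\alpha c}W_{\alpha c'}\varphi\,dy_{-\alpha}\Big|_{y_\alpha=x_\alpha}.$$

*Uniformly over $\Theta$, the errors of $c_m^*$ and $c_v^*$ are $o_p(r_n)$, and those of $\hat v_\alpha(x_\alpha)$ and $\hat v(x)$ are $O_p(r_n)$.*

The second condition in (2.3) holds for small $\eta$ whenever the first does. The joint law of $\hat m(x)$ and $\log\hat v(x)$ follows by summation. The bias $K_h*m_\alpha-m_\alpha$ involves only $m_\alpha$. Hence a mean component that is $\beta$-Hölder near $x_\alpha$ is estimated at rate $r_n$, although the other components are only $s$-Hölder.

The last theorem shows that the threshold cannot be lowered.

**THEOREM 3.** *Let $\Theta$ be defined by (A1)–(A4), let $\mathcal P$ contain the normal density, and let $L\ge L_0(d,s,\beta)$. For $x\in(0,1)^d$ there is $c_0>0$ such that*

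$$\liminf_{n\to\infty}\ \inf_{\check v}\ \sup_{\theta\in\Theta}\Pr{}_\theta\{|\check v-v(x)|\ge c_0(r_n+\bar r_n)\}\ge1/4,$$

*where the infimum is over all estimators. If $d\ge3$ and (A5a) is added, the same holds with $r_n$ in place of $r_n+\bar r_n$.*

Since $\bar r_n/r_n\to\infty$ when $s<\beta/(4\beta+4)$, no estimator then attains $r_n$ uniformly over the first class in Theorem 3. Since $\eta$ is arbitrary, Theorems 1 and 3 determine the minimax exponent of that class for every $s$.

Some limitations should be noted. Without (A5), a factor $n^\eta$ separates our bounds at and below the threshold. Yang *et al.* assume neither analyticity nor (A4), and their theorem has a root-$n$ statement for the constants, which we do not make. We also do not claim that $\Sigma_\alpha$ is the smallest possible covariance.

## 3. AN APPLICATION

Yang *et al.* (1999) modelled daily deutschmark/US dollar returns with lags 1 and 3, and both of their estimated volatility factors were non-constant. Consider that specification, with $d=3$, active lags 1 and 3, and $\beta=2$, so that the target rate is $n^{-2/5}$. Their local linear theory asks for Lipschitz second derivatives of the mean. The univariate regression results suggest that $s\ge1/5$ should be needed.

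Under (A1)–(A4), Theorem 2 gives the rate $n^{-2/5}$ and joint normality as soon as $s>1/6$. In the setting of Theorem 3 the value $1/6$ cannot be reduced; at $s=1/8$, for instance, the minimax exponent is $1/3$. If instead $\mathcal P$ consists of standardized Student densities with degrees of freedom in a compact subset of $(4,\infty)$, then (A5b) holds and every $s>0$ suffices.

These are statements about attainable accuracy. The integers $k$ and $N$ are very large, and we do not propose the estimator as a numerical procedure.

## 4. PROOFS

Constants $C$ and implied constants are uniform over $\Theta$, and $n$ is large. We write $P=P_\theta$ and $P^*=P_{\theta^*}$. We absorb $c_m$ into $m_d$ and $\log c_v$ into $w_d$, so that only the components with $\alpha<d$ are centred.

Until the proof of Theorem 2, $g$ may be either $g_0=h^\eta$ or $g_1=g_0^{s/(10d)}$. Put

$$\omega=g^s,\qquad\varepsilon=h^{s/(10d)}.$$

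For both choices,

$$H\le g,\qquad h^s\le\varepsilon\le\omega,\qquad g^{-4d}\le\varepsilon^{-1},\qquad\omega^k\le C/n.$$

"Hölder" means having $C^s$ norm at most $C$. Smoothing changes a Hölder function by $O(\omega)$ and gives it Lipschitz constant $O(\omega/g)$.

By (A1), $\mathcal P$ is compact for locally uniform convergence of all derivatives. Therefore $\varphi$ and the transition density $q(y_j\mid\bar y_j)=p(\xi^{(j)})/\sigma(\bar y_j)$ are Hölder and bounded below when their arguments lie in $J$. The $S^b$ are Hölder too. Fix a compact interval $I$ containing $(u-\mu)/\sigma$ for all $u\in J$, $|\mu|\le(d+1)L+1$ and $|\log\sigma|\le(d+1)L$.

For functions on $J$, with $f$ absolutely continuous, define

$$|f|_\ell=\|f\|_1+\ell\|f'\|_1,\qquad\|D\|_\ell=\sup_{|f|_\ell\le1}\Big|\int_JDf\Big|.$$

For vectors we sum over coordinates. Finally, put $\tau_\psi=\frac12E\{\xi\psi'(\xi)\}$.

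**LEMMA 4.1.** *(a) Fix $\alpha$ and $y_\alpha,\dots,y_d\in J$. For almost every $(y_1,\dots,y_{\alpha-1})$, the functions $S^b$, $b\in\mathfrak B_\alpha$, of $(y_{d+1},\dots,y_{2d-1})$ are linearly independent.*

*(b) For $0\le c\le k$ there is $\psi_c^\circ$, supported in $I$ and with $C^{k+2}$ norm at most $C$, such that $E\psi_c^{\circ(l)}(\xi)=1\{l=c\}$ for $0\le l\le k$. Under (A5b) there is also such a function $\psi_\bullet$ with $E\psi_\bullet^{(l)}(\xi)=0$ for $0\le l\le k$ and $\tau_{\psi_\bullet}=1$.*

**PROOF.** (a) First, location-scale transforms of $p$ with distinct scales are linearly independent. The argument is of a type used for dilation equations (Daubechies and Lagarias, 1991). Let $\hat p$ be the characteristic function and $G(T)=\sup_{|t|\ge T}|\hat p(t)|$. Take the Fourier transform of a nontrivial relation and isolate the smallest scale. This gives $G(T)\le C'G(\lambda T)$ for all $T>0$, with some $C'$ and $\lambda>1$. Since $G$ decays faster than any power, iteration gives $G(T)=0$ for all $T>0$, which is impossible.

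Choose $z_0,\dots,z_k\in J$ with distinct values of $v_d$. Let $j<\alpha$ and fix $y_{j+1},\dots,y_{j+d-1}$. Up to nonzero factors, the determinant of

$$\big(S_l(j)|_{y_{j+d}=z_i}\big)_{0\le l,i\le k}$$

is the Wronskian, in $y_j$, of $k+1$ transforms of $p$ with distinct scales. The Wronskian of linearly independent analytic functions is not identically zero (Bôcher, 1900). It therefore has finitely many zeros in $J$.

Restrict $y_{d+1},\dots,y_{2d-1}$ to $\{z_0,\dots,z_k\}$. By Fubini's theorem, all the resulting determinants are nonzero for almost every $(y_1,\dots,y_{\alpha-1})$. Now consider a linear relation among the $S^b$. The variable $y_{\alpha-1+d}$ enters only the factor with $j=\alpha-1$, so varying it separates the terms according to $b_{\alpha-1}$. Repeating this for $j=\alpha-2,\dots,1$ shows that all coefficients vanish.

(b) The functions $p,\dots,p^{(k)}$ are linearly independent on every interval, by analyticity and Fourier transformation.

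Suppose that $\{tp(t)\}'$ lies in their span on an interval, and hence on $\mathbb R$. Then $t\hat p'(t)$ equals $\hat p(t)$ times a polynomial vanishing at 0, so $\hat p$ is the exponential of a polynomial. By the theorem of Marcinkiewicz (1939), such a characteristic function is normal. Under (A5b) we may therefore add $\{tp(t)\}'$ to the independent list.

For $\psi$ supported in $I$ we have $E\psi^{(l)}(\xi)=(-1)^l\int\psi p^{(l)}$ and $\tau_\psi=-\frac12\int\psi\,(tp)'$. Take $\psi$ to be a fixed nonnegative smooth bump in $I$ times a linear combination of the list. The Gram matrix to be inverted is uniformly nonsingular by compactness. ■

The next lemma uses the Fredholm argument of smooth backfitting (Mammen *et al.*, 1999; Lee *et al.*, 2012). Fix $c$ and put $u_\alpha=v_\alpha^{c/2}$. For $U=(U_\alpha)_{\alpha\le d}$, where $U_\alpha=((U_{\alpha b})_{b\in\mathfrak B_\alpha},U_{\alpha\bullet})^{\rm T}$ is a function on $J$, define

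$$(\mathcal AU)_\alpha(y_\alpha)=\sum_{\gamma=1}^d\int(R_{\alpha c}R_{\gamma c}^{\rm T}\varphi)^\sim\,U_\gamma(y_\gamma)\,dy_{-\alpha}.$$

Write $U_{+b}(x)=\sum_{\alpha:\,b\in\mathfrak B_\alpha}U_{\alpha b}(x_\alpha)$ and $U_{+\bullet}(x)=\sum_\alpha U_{\alpha\bullet}(x_\alpha)$. Put

$$\mathcal L_1U=\Big(\int_J\Big(u_\alpha^{-1}-\int_Ju_\alpha^{-1}\Big)U_{\alpha\bullet}\Big)_{\alpha\le d},\qquad\mathcal L_2U=\Big(\int_{J^d}u_\alpha(x_\alpha)U_{+0}(x)\,dx\Big)_{\alpha\le d}.$$

**LEMMA 4.2.** *The eigenvalues of $M_{\alpha c}$ are at least $1/C$. Let $\mathcal L$ be $\mathcal L_1$ or $\mathcal L_2$; under (A5a), $\mathcal L=0$ is also allowed. If $U$ is bounded and $\int_JU_\alpha=0$ for $\alpha<d$, then*

$$\|U\|_\ell\le C(\|\mathcal AU\|_\ell+|\mathcal LU|)\qquad(\ell=h,H).$$

**PROOF.** A null vector of $M_{\alpha c}(y_\alpha)$ gives a relation $\sum_b a_bS^b+a_\bullet\sigma^c=0$ with $y_\alpha$ fixed. By Lemma 4.1(a), $a_b=0$ for $b\ne0$ and $a_0+a_\bullet\sigma^c=0$. Some lag other than $\alpha$ is active, so $a_0=a_\bullet=0$.

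The bound is uniform by compactness. Indeed, the restrictions of $(m,v)$ to $J^d$ that satisfy (A2) and (A4) form a compact set in the uniform norm, as do the Hölder functions $\varphi\ge1/C$. The argument applies to every element of the product of these sets with $\mathcal P$. The same is true with (A5a) added.

Put $\mathcal B=\mathcal A+\mathcal L^{\rm T}\mathcal L+\mathcal N$, where $(\mathcal NU)_\alpha=1\{\alpha<d\}\int_JU_\alpha$. Let $\mathcal B_0$ be the same operator without smoothing. On $L^1$, $\mathcal B_0$ is multiplication by the matrices $M_{\alpha c}$ plus an integral operator with continuous kernel. It is therefore invertible if it is injective, and its null vectors are continuous.

Let $\mathcal B_0U=0$. The quadratic form of $\mathcal B_0$ is a sum of three nonnegative terms, so $\sum_\alpha R_{\alpha c}^{\rm T}U_\alpha=0$, $\mathcal LU=0$ and $\mathcal NU=0$. Lemma 4.1(a) with $\alpha=d$ gives

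$$U_{+b}=0\quad(b\ne0),\qquad U_{+0}=-\sigma^cU_{+\bullet}.$$

Rescale the $u_\alpha$ to have integral 1, and put $\bar u_\alpha=u_\alpha-1$ and $V=\prod u_\alpha$. Write $u_\alpha U_{\alpha\bullet}=a_\alpha u_\alpha+t_\alpha$ with $\int t_\alpha=0$, and let $a=\sum a_\alpha$. The function

$$VU_{+\bullet}=aV+\sum_\alpha t_\alpha\prod_{\gamma\ne\alpha}u_\gamma$$

is additive. Hence its analysis of variance component for each set $E$ of at least two lags vanishes:

$$a\prod_{\alpha\in E}\bar u_\alpha+\sum_{\alpha\in E}t_\alpha\prod_{\gamma\in E\setminus\{\alpha\}}\bar u_\gamma=0.$$

Taking $E=\{\alpha,\gamma\}$ with $\bar u_\gamma\ne0$ shows that $t_\alpha=\lambda_\alpha\bar u_\alpha$ for every $\alpha$. Thus $a+\sum_{\alpha\in E}\lambda_\alpha=0$ whenever $E$ consists of at least two lags with non-constant factors.

If there are three or more such lags, comparing pairs with triples shows that $a$ and their $\lambda_\alpha$ vanish. Then $U_{+\bullet}=0$. If there are exactly two, $\alpha$ and $\gamma$, then

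$$VU_{+\bullet}=-\lambda_\alpha u_\gamma-\lambda_\gamma u_\alpha,\qquad U_{+\bullet}=-\lambda_\alpha/u_\alpha-\lambda_\gamma/u_\gamma.$$

Here $\mathcal L_1U=0$ forces $\lambda_\alpha=\lambda_\gamma=0$, while $\mathcal L_2U=0$ forces $\int U_{+0}^2=0$. In every case all $U_{+b}$ and $U_{+\bullet}$ vanish. Their components are then constant, and $\mathcal NU=0$ gives $U=0$.

By compactness, $\mathcal B_0^{-1}$ is uniformly bounded on $L^1$. So is $\mathcal B^{-1}$, because $\|\mathcal B-\mathcal B_0\|=O(\omega)$.

Split $\mathcal B=\mathcal M+\mathcal K$ into its multiplication and integral parts. Then $\mathcal B^{-1}f=\mathcal M^{-1}(f-\mathcal K\mathcal B^{-1}f)$. Both $\mathcal M^{-1}$ and the kernel of $\mathcal K$ are bounded, with Lipschitz constant at most $C/g\le C/\ell$. Hence $|\mathcal B^{-1}f|_\ell\le C|f|_\ell$. Since $\mathcal B$ is symmetric, $\|U\|_\ell\le C\|\mathcal BU\|_\ell$, and the claim follows. ■

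**LEMMA 4.3.** *With probability tending to one uniformly over $\Theta$, the true model satisfies the constraints imposed on $\theta^*$ with half their right-hand sides.*

**PROOF.** Split the windows by their index modulo $T=\lceil\log^2n\rceil$. By (A3) and the coupling lemma of Berbee (1979), each class can be replaced by $n'\asymp n/T$ independent windows, with error probability at most $nLe^{-(T-N)/L}$. This is smaller than any power of $1/n$.

For $r\ge3d$, the density of $(y_0,\dots,y_{2d-1})$ under $\chi_rP$ is bounded, and so is the conditional fourth moment of $y_0$. Split rectangles at $y_0=0$. By monotonicity it suffices to consider sides with endpoints in $(n^{-2}\mathbb Z\cap[-n,n])\cup\{\pm\infty\}$, at the cost of $O(1/n)$ in the expectations. There are polynomially many such rectangles.

In (2.1) each summand is bounded by $(n\ell)^{1/2}$ and has second moment $O(\ell)$. The truncation bias is $O\{\ell(n\ell)^{-1/2}\}$. Bernstein's inequality and a union bound give deviations at most

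$$C\{(\ell\log n/n')^{1/2}+(n\ell)^{1/2}\log n/n'\}=o(\ell\zeta_\ell).$$

For (2.2), let $P'$ and $P''$ be the two empirical laws. Let $\hat f_{A'}$ be the function equal to $BP''(1_{A'}\chi1\{y_\alpha\in J_l\})$ on $J_l$, and let $f_{A'}\le C$ be its expectation. Then

$$Q_{\alpha,n}-Q_{\alpha,\theta}=(P'-P)\{1_A\chi\hat f_{A'}(y_\alpha)\}+(P''-P)\{1_{A'}\chi f_A(y_\alpha)\}.$$

With probability tending to one, all bin counts are $O(n'/B+\log n)$. Then $\hat f_{A'}\le V:=C(1+B\log n/n')$ and $\int\hat f_{A'}^2\le V$ for every $A'$. Apply Bernstein's inequality, conditionally on $P''$ for the first term. Since $V\log n/n'\to0$, both terms are uniformly $O\{(V\log n/n')^{1/2}\}=o(\zeta_Q)$. ■

We now work on this event. There $\theta^*$ satisfies its constraints, and $\rho_\ell(P^*-P)\le2\zeta_\ell$. The argument is deterministic until the proof of Theorem 2.

Say that $F$ has *variation at most $V$* if $F=\sum_{j=0}^2y_0^jF_j+F_3$, where $F_0,F_1,F_2$ depend on $y_1,\dots,y_{2d-1}$, where $F_3$ may also depend on $y_0$ and vanishes for $|y_0|>C$, and where all derivatives of the $F_j$ of order at most one in each variable are bounded by $V$. By the fundamental theorem of calculus, each $F_j$ is then a signed mixture of indicators of rectangles, of total mass at most $CV$.

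Divide $J$ into intervals $J'$ of length between $\ell/2$ and $\ell$. Each $f1_{J'}$ is a mixture of indicators of subintervals, of mass at most $\sup_{J'}|f|+\int_{J'}|f'|$. These masses sum to at most $C|f|_\ell/\ell$. Consequently

$$|\mu\{f(y_\alpha)F\chi_r\}|\le CV|f|_\ell\,\rho_\ell(\mu)\qquad(\alpha\le d,\ 3d\le r\le N).\tag{4.1}$$

Put $\pi=\|p^*-p\|_{C^k(I)}$. Let $\pi_0$ be the supremum of $|\int\psi(p^*-p)|$ over $\psi$ supported in $I$ with $C^{k+2}$ norm at most 1. For each fixed $\kappa>0$,

$$\pi\le C_\kappa(n^\kappa\pi_0+1/n).\tag{4.2}$$

To see this, smooth the derivatives of $p^*-p$ at bandwidth $\vartheta$ with a smooth one-sided kernel of order $R$, oriented so that its support stays in $I$. Integration by parts gives $\pi\le C_R(\vartheta^{-2k-3}\pi_0+\vartheta^R)$. Take $\vartheta^{-2k-3}=n^\kappa$ and $R$ large.

**LEMMA 4.4.** *The quantities $\|m_\alpha^*-m_\alpha\|_\infty$, $\|w^*_\alpha-w_\alpha\|_\infty$, $\|\varphi^*-\varphi\|_\infty$ and $\pi$ are $O(\varepsilon)$.*

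**PROOF.** Let $t=h^{1/(5d)}$. Take a smooth probability density $\Phi$ supported in a cube of side $t$ that lies in $J^{2d-1}$ and contains a given point $y^\circ$. We may take its variation to be $O(t^{-4d})$.

Apply (4.1) with $f=1$ to $\Phi$, $y_0\Phi$ and $y_0^2\Phi$. At $y^\circ$, the Hölder functions $\varphi$, $\varphi m$ and $\varphi(m^2+v)$ then differ from their starred versions by $O(t^s+t^{-4d}\zeta_h)=O(\varepsilon^2)$. This bound passes to $m$ and $\log v$, and by integration to their components.

Next apply (4.1) to $\Phi\,\psi[\{y_0-m(\bar y_0^\circ)\}/\sigma(\bar y_0^\circ)]$. This gives $\pi_0=O(\varepsilon^2)$, and (4.2) gives $\pi=O(\varepsilon)$. ■

We now introduce the local moments. Let $\bar m_\alpha$ be $m_\alpha$ smoothed at bandwidth $h$, and let $\bar m=\sum\bar m_\alpha$. Put

$$e_\alpha=m_\alpha-\bar m_\alpha,\qquad e^*_\alpha=m^*_\alpha-\bar m_\alpha,\qquad\delta_\alpha=w^*_\alpha-w_\alpha,\qquad\delta=\sum_\alpha\delta_\alpha(y_\alpha).$$

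All of these are $O(\varepsilon)$.

We compute with polynomials modulo terms of total degree greater than $k$. Call a polynomial *graded* if its constant term is 1 and its coefficients of degree $j$ are $O(\varepsilon^j)$. Products and inverses of graded polynomials are graded. For $u\in J$ define the graded polynomials

$$\mathcal E(u;t)=\exp\sum_{\alpha}e_\alpha(u)t_\alpha,\qquad\mathcal E^*(u;t)=\exp\sum_\alpha e^*_\alpha(u)t_\alpha.$$

A constant part of these moments can be moved from one lag to the next, so a normalization is needed before they are compared. Put

$$G_0(t_1,\dots,t_{d-1})=\frac{\int_J\mathcal E(u;t_1,\dots,t_{d-1},0)\,du}{\int_J\mathcal E^*(u;t_1,\dots,t_{d-1},0)\,du},\qquad G=\prod_{r=1}^{d-1}G_0(t_r,\dots,t_{d-1},0,\dots,0),$$

$$D(u;t)=\mathcal E^*(u;t)\frac{G(t_1,\dots,t_{d-1})}{G(t_2,\dots,t_d)}-\mathcal E(u;t)=\sum_{1\le|a|\le k}D_a(u)t^a.\tag{4.3}$$

When $t_d=0$ the ratio in (4.3) equals $G_0$. Hence $\int_JD_a=0$ whenever $a_d=0$.

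Every $a\neq0$ is uniquely of the form $(b_{\alpha-1},\dots,b_1,c,0,\dots,0)$ with $c\ge1$ in position $\alpha$. We then write $D_a=D_{\alpha bc}$, and we set $D_{\alpha bc}=0$ if $|b|+c>k$.

The polynomial $G$ has no linear term, because $\int_J(e_\alpha^*-e_\alpha)=0$ for $\alpha<d$. The coefficients of $t_1^2,\dots,t_d^2$ in the ratio therefore sum to zero. Thus

$$\int_JD_{\alpha bc}=0\ \ (\alpha<d),\qquad D_{\alpha01}=m^*_\alpha-m_\alpha,\qquad\sum_\alpha D_{\alpha02}(x_\alpha)=\frac12\sum_\alpha(e_\alpha^{*2}-e_\alpha^2)(x_\alpha).\tag{4.4}$$

The total discrepancy between the two models is

$$\Delta=\sum_a\|D_a\|_h+\sum_\alpha\|\delta_\alpha\|_\infty+\pi+1/n.$$

It does not depend on $g$. Put $\Delta'=\Delta+g^{-2d}\zeta_H$. By Lemma 4.4, $\Delta'\le C\varepsilon$.

Call a function of variables in $J$ *regular* if it is bounded by $C$ and has Lipschitz constant at most $C\omega/h$. The functions $\bar m$, $\sigma$ and $\sigma^*$ are regular, as are smoothed Hölder functions. For regular $\Phi$, the definition of $\|\cdot\|_h$ gives

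$$\Big|\int f(y_j)D_a(y_j)\Phi\,dy_j\Big|\le C\Delta|f|_h,\quad\text{and}\quad\le C\omega\Delta|f|_h\ \text{ if }|\Phi|\le C\omega\text{ on the support of }f.\tag{4.5}$$

Here the other variables are held fixed, and $f=1$ is allowed.

A *test function* is a function $F=W\psi(\xi^{(0)})$ in which $W$ is Hölder on $J^{2d-1}$ and $\psi$ is a quadratic polynomial plus a function supported in $I$. The coefficients of the polynomial and the $C^{k+2}$ norm of the second part must be at most $C$. Then $\tilde F$ has variation $O(g^{-2d})$. Put $\kappa_\psi=\int\psi(p^*-p)$.

**LEMMA 4.5.** *Let $F$ be a test function with $E\psi(\xi)=0$, and let $|f|_h\le1$. Then*

$$\begin{aligned}(P^*-P)\{f(y_\alpha)\tilde F\chi\}={}&\sum_{\gamma,b,c}E\psi^{(c)}(\xi)\int f(y_\alpha)(W\sigma^{-c}S^b\varphi)^\sim D_{\gamma bc}(y_\gamma)\,dy\\&+\int f(y_\alpha)(W\varphi)^\sim(\tau_\psi\delta+\kappa_\psi)\,dy+O(\omega\Delta'),\end{aligned}$$

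*where the integrals are over $J^{2d-1}$.*

**PROOF.** The condition $E\psi(\xi)=0$ is not used in Steps 1 and 2.

*Step 1: expansion.* Let $N_1=N-d$ and $N_2=N-2d$. Define

$$q_0(z_0)=\int\tilde F\{\bar m(\bar y_0)+z_0+\sigma(\bar y_0)t,\ y_1,\dots,y_{2d-1}\}\,p(t)\,dt,$$

$$q_j(z_j)=\frac1{\sigma(\bar y_j)}\,p\Big(\frac{y_j-\bar m(\bar y_j)-z_j}{\sigma(\bar y_j)}\Big)\qquad(1\le j\le N_1).$$

Define $q_j^*$ in the same way with $\sigma^*$ and $p^*$, keeping $\bar m$. The $z$-derivatives of these functions up to order $k+1$ are bounded near 0, and those up to order $k$ are regular at $z=0$.

Moreover, the derivatives of $q_j^*-q_j$ up to order $k$ are $O(\Delta)$ at $z=0$. For $j=0$ this uses two facts. Quadratic polynomials have the same integrals under $p$ and $p^*$. Also, by Taylor's formula, $|p^*-p|\le C(\pi+\omega^{k+1})\le C\Delta$ within distance $C\omega$ of $I$.

Put

$$Z^*=\prod_{j=0}^{N_1}q_j^*,\qquad Z^\circ=\prod_{j=0}^{N_2}q_j\prod_{j=N_2+1}^{N_1}q^*_j.$$

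Let $\partial_j=\partial/\partial z_j$ for $0\le j\le N_1$, and $\partial_j=0$ otherwise. Write $\mathcal E_j=\mathcal E(y_j;\partial_{j-1},\dots,\partial_{j-d})$, and define $\mathcal E_j^*$ and $D_j$ likewise. Products of these operators are truncated at degree $k$.

Let $\langle\cdot\rangle$ denote the following operation. Set $z=0$ and multiply by $f(y_\alpha)$. Integrate $y_1,\dots,y_{N_1}$ over $J$ by Lebesgue measure, and integrate $\bar y_{N_1}$ over $J^d$ by its stationary law under $\theta^*$.

The transition densities of $\theta^*$ are obtained at $z_j=\sum_\gamma e^*_\gamma(y_{j+\gamma})$. Taylor's formula therefore gives

$$P^*(f\tilde F\chi)=\Big\langle\prod_{j=1}^N\mathcal E_j^*\,Z^*\Big\rangle+O(1/n)=\Big\langle\Omega\prod_{j=1}^{N_1}(\mathcal E_j+D_j)\,Z^*\Big\rangle+O(1/n),\tag{4.6}$$

where

$$\Omega=G(\partial_{N_1-1},\dots,\partial_{N_1-d+1})^{-1}\prod_{j>N_1}\mathcal E_j^*.$$

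The second equality holds because the ratios in (4.3) telescope. The operator $\Omega$ is graded, involves only the $\partial_j$ with $j>N_2$, and has coefficients depending only on $\bar y_{N_1}$.

For $j\le N_2$, the operator $\prod_{i\le N_1}\mathcal E_i$ shifts $z_j$ by $\sum_\gamma e_\gamma(y_{j+\gamma})$, which produces the transition density of $\theta$. Using Taylor's formula again,

$$\Big\langle\Omega\prod_{j=1}^{N_1}\mathcal E_j\,Z^\circ\Big\rangle=P^\circ(f\tilde F\chi)+O(1/n),\qquad P^\circ=\Lambda^\circ\prod_{j=0}^{N_2}q(y_j\mid\bar y_j)\,dy_j.$$

Here $\Lambda^\circ$ is a signed measure in $(y_{N_2+1},\dots,y_N)\in J^{2d}$. It has total variation at most $C$ and does not depend on $f$ or $F$. On $\{\chi=1\}$, $P$ has the same form with another measure $\Lambda$.

It follows that $(P^*-P^\circ)(f\tilde F\chi)=T_1+T_2+O(1/n)$, where

$$T_1=\sum_{j=1}^{N_1}\Big\langle D_j\,\Omega\prod_{i<j}(\mathcal E_i+D_i)\prod_{j<i\le N_1}\mathcal E_i\;Z^\circ\Big\rangle,\qquad T_2=\Big\langle\Omega\prod_{j=1}^{N_1}(\mathcal E_j+D_j)(Z^*-Z^\circ)\Big\rangle.$$

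In $T_1$ the operator multiplying $D_j$ is graded, and its coefficients do not involve $y_j$. Integrate $y_j$ first and use (4.5). For $T_2$ use the bounds on $q_j^*-q_j$. We obtain

$$T_1=\sum_j\langle D_jZ^\circ\rangle+O(\varepsilon\Delta),\qquad T_2=\langle Z^*-Z^\circ\rangle+O(\varepsilon\Delta),\qquad|T_1|+|T_2|\le C\Delta.\tag{4.7}$$

*Step 2: the initial measure.* For $j\le N_2$, let $\lambda_j$ be the marginal in $\bar y_j$ of

$$(\Lambda^\circ-\Lambda)\prod_{i=j+1}^{N_2}q(y_i\mid\bar y_i)1_J(y_i)\,dy_i.$$

Its total variation $\|\lambda_j\|$ is at most $C$.

Let $\Phi$ be Hölder on $J^d$ and let $j\le N-3d$. Repeat Step 1 with the factors $0,\dots,j$ deleted, with $\partial_0=\dots=\partial_j=0$, and with $\tilde\Phi(\bar y_j)$ as a multiplier. Neither the telescoping nor $\Lambda^\circ$ changes. By the last bound in (4.7), stationarity and (4.1),

$$|\lambda_j(\tilde\Phi)|\le C\Delta+|(P^*-P)\{\tilde\Phi(\bar y_0)\chi_{N-j}\}|\le C\Delta'.$$

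For $j\ge d$, the density of $\lambda_{j-d}$ at any point is $\lambda_j(\Phi)$, where $\Phi$ is the $d$-step transition density to that point. This $\Phi$ is Hölder, so

$$\|\lambda_{j-d}\|\le C\Delta'+C\omega\|\lambda_j\|.$$

Iterating $k$ times from $j=N-3d=(k+2)d$ gives

$$\|\lambda_{2d}\|\le C\Delta'+C\omega^k\le C\Delta'.\tag{4.8}$$

*Step 3: the leading terms.* Since $E\psi(\xi)=0$, we have $q_0(z_0)=O(\omega)$ for $|z_0|\le C\varepsilon$. Integrating $y_0$ first and using (4.8) gives $(P^\circ-P)(f\tilde F\chi)=O(\omega\Delta')$.

In $\sum_j\langle D_jZ^\circ\rangle$, every monomial without $\partial_0$ retains the factor $q_0(0)$. It contributes $O(\omega\Delta)$ by (4.5). The remaining monomials are exactly

$$D_{\gamma bc}(y_\gamma)\,\partial_0^c\partial_1^{b_1}\cdots\partial_{\gamma-1}^{b_{\gamma-1}}\qquad(\gamma\le d).$$

Apply such a derivative to $Z^\circ$ and integrate out $y_{2d},\dots,y_N$. The result is regular, and by Lemma 4.4 it is within $O(\omega)$ of $E\psi^{(c)}(\xi)\,W\sigma^{-c}S^b\varphi$. By (4.5) we may replace it by the smoothed version of that function, at cost $O(\omega\Delta)$. This gives the first term of the lemma.

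Finally, at $z=0$ we have $Z^*-Z^\circ=(q_0^*-q_0)\prod_{j\ge1}q_j^*+O(\omega\Delta)$. The difference $q_0^*-q_0$ is an average of terms

$$\{W+O(\omega)\}\Big\{\int\psi(u+\varsigma e^{\delta/2}t)p^*(t)\,dt-\int\psi(u+\varsigma t)p(t)\,dt\Big\},$$

with $u=O(\omega)$ and $\varsigma=1+O(\omega)$. Changing the scale contributes $\tau_\psi\delta+O(\omega\Delta)$ to the second factor. Changing the density contributes $\kappa_\psi+O(\omega\Delta)$. Integration gives the second term of the lemma. ■

The next lemma extracts the information in the quadratic statistics.

**LEMMA 4.6.** *Suppose that (2.2) is imposed. If $u$ has $C^1(J)$ norm at most $C$, then for each $\alpha$*

$$\Big|\int_Ju\,(e_\alpha^{*2}-e_\alpha^2)\Big|\le C(g^{-4d}\zeta_Q+\omega\Delta').$$

**PROOF.** Let $\Gamma_F$ and $\Gamma_F^*$ be the marginal densities of $y_\alpha$ under the signed measures $F\chi P$ and $F\chi P^*$. We shall construct $F$ for which these are nearly $m_\alpha-\tilde m_\alpha$ and $m_\alpha^*-\tilde m_\alpha$.

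Write $\mathbf m=(m_1,\dots,m_\alpha)$, and similarly $\bar{\mathbf m}$ and $\tilde{\mathbf m}$. The coordinates of $\mathbf m(y_\alpha)$ enter the transition densities of $y_{\alpha-1},\dots,y_0$. Replace them by a free vector $z\in\mathbb R^\alpha$, and call the resulting marginal density under $\theta$ $\Gamma_F(y_\alpha;z)$. Thus $\Gamma_F=\Gamma_F(\cdot\,;\mathbf m)$.

After this replacement, $y_\alpha$ enters the transition densities only through $\sigma$ and through the first argument of $q(y_\alpha\mid\bar y_\alpha)$. Hence, for a smoothed test function and bounded $z$, the derivatives $\partial_z^a\Gamma_F$ with $|a|\le k$ are Lipschitz in $z$, and Lipschitz in $y_\alpha$ with constant $C/g$.

For $a=(b_{\alpha-1},\dots,b_1,c)$ with $|a|\le k$, now allowing $c=0$, let $F_a=S^b\psi^\circ_c(\xi^{(0)})$. Consider the matrix

$$\Xi(y_\alpha)=\big(\partial_z^a\Gamma_{\tilde F_{a'}}\{y_\alpha;\tilde{\mathbf m}(y_\alpha)\}\big)_{a,a'}.$$

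Its entries are within $O(\omega)$ of $1\{c=c'\}\int\sigma^{-c}S^bS^{b'}\varphi\,dy_{-\alpha}$. By Lemma 4.2, $\Xi^{-1}$ is bounded, and it has Lipschitz constant $O(1/g)$.

Let $(f_a)$ be the column of $\Xi^{-1}$ indexed by $(0,\dots,0,1)$, and put $F=\sum_af_a(y_\alpha)\tilde F_a$. Then

$$\Gamma_F(y_\alpha;z)=z_\alpha-\tilde m_\alpha(y_\alpha)+\mathcal R,\qquad\partial_z^a\mathcal R=O\big(|z-\tilde{\mathbf m}(y_\alpha)|^{k+1-|a|}\big)\quad(|a|\le k).\tag{4.9}$$

In particular $\Gamma_F=m_\alpha-\tilde m_\alpha+O(1/n)$.

For $\Gamma_F^*$ use (4.6) with $y_\alpha$ held fixed. Replace $Z^*$ by $Z^\circ$, and replace $\mathcal E_j+D_j$ by $\mathcal E_j$ for every $j\ne\alpha$. As in (4.7), the error is $O(\Delta)$ uniformly in $y_\alpha$, since (4.5) is applied only in the other variables. The remaining operator $\mathcal E_\alpha+D_\alpha$ acts only on factors with index below $\alpha$. By (4.8), we may therefore replace $\Lambda^\circ$ by $\Lambda$ at cost $O(\Delta')$. This yields

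$$\Gamma_F^*(y_\alpha)=(\mathcal E+D)(y_\alpha;\partial_{z_1},\dots,\partial_{z_\alpha},0,\dots,0)\,\Gamma_F(y_\alpha;z)\big|_{z=\bar{\mathbf m}(y_\alpha)}+O(\Delta').$$

The polynomial $\mathcal E+D$ is graded, and its coefficient of $t_\alpha$ is $e_\alpha^*$. So (4.9) gives

$$\Gamma_F^*=m^*_\alpha-\tilde m_\alpha+O(\Delta').$$

Let $\Pi$ denote averaging over the bins, so that $Q_{\alpha,\theta}\{u(y_\alpha)F,F\}=\int\Pi(u\Gamma_F)\,\Pi\Gamma_F$. For any Hölder function $\Gamma$,

$$\int u\Gamma^2-\int\Pi(u\Gamma)\,\Pi\Gamma=\int\{u\Gamma-\Pi(u\Gamma)\}(\Gamma-\Pi\Gamma)=O(B^{-2s})=O(\zeta_Q).$$

Both $F$ and $uF$ are mixtures of indicators of rectangles, of mass $O(g^{-2d})$. By bilinearity, (2.2) and Lemma 4.3, $Q_{\alpha,\theta^*}$ and $Q_{\alpha,\theta}$ differ on this pair by $O(g^{-4d}\zeta_Q)$.

The functions $m_\alpha-\tilde m_\alpha$ and $m^*_\alpha-\tilde m_\alpha$ are Hölder and $O(\omega)$, and $\Delta'\le C\omega$. Hence

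$$\int u\{(m^*_\alpha-\tilde m_\alpha)^2-(m_\alpha-\tilde m_\alpha)^2\}=O(g^{-4d}\zeta_Q+\omega\Delta').$$

The expression in braces equals $e_\alpha^{*2}-e_\alpha^2+2(\bar m_\alpha-\tilde m_\alpha)D_{\alpha01}$. Its last term contributes $O(\omega\Delta)$ by (4.5). ■

**PROOF OF THEOREM 1.** Put $\psi_c=\psi_c^\circ$ for $3\le c\le k$. Then $E\psi_c^{(l)}(\xi)=1\{l=c\}$ for $1\le c\le k$ and $0\le l\le k$. Define $U^c$ by

$$U^c_{\alpha b}=D_{\alpha bc},\qquad U^c_{\alpha\bullet}=\tau_{\psi_c}\delta_\alpha+\kappa_{\psi_c}1\{\alpha=d\}.$$

In particular $U^1_{\alpha\bullet}=0$ and $U^2_{\alpha\bullet}=\delta_\alpha/2$. By (4.4), $\int_JU_\alpha^c=0$ for $\alpha<d$.

For $\ell\in\{h,H\}$ write

$$\mathfrak e_\ell=g^{-4d}(\zeta_\ell+\zeta_Q)+\omega\Delta.$$

Apply Lemma 4.5 with $\psi=\psi_c$, with $W$ a coordinate of $R_{\alpha c}$, and with $|f|_\ell\le1$. The leading terms on the right are the integral of $f$ against the corresponding coordinate of $\mathcal AU^c$. The left side is $O(g^{-2d}\zeta_\ell)$ by (4.1). Thus

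$$\|\mathcal AU^c\|_\ell\le C\mathfrak e_\ell\qquad(1\le c\le k).$$

We first treat $c=2$, where there are three cases.

* Under (A5a), take $\mathcal L=0$.
* Under (A5b), apply Lemma 4.5 and (4.1) with $f=1$, $\psi=\psi_\bullet$ and $W=\{v_\alpha^{-1}(y_\alpha)-\int_Jv_\alpha^{-1}\}/\varphi$. The $D$ terms are absent, and removing the tilde costs $O(\omega\Delta)$. Since $W\varphi$ depends only on $y_\alpha$ and has integral zero, we get $|\mathcal L_1U^2|\le C\mathfrak e_\ell$.
* Otherwise (2.2) is imposed, and (4.4) and Lemma 4.6 give $|\mathcal L_2U^2|\le C\mathfrak e_\ell$.

In each case Lemma 4.2 gives $\|U^2\|_\ell\le C\mathfrak e_\ell$. For the other values of $c$ we then have $|\mathcal L_1U^c|\le C\sum_\alpha\|\delta_\alpha\|_\ell\le C\mathfrak e_\ell$. Applying Lemma 4.2 again,

$$\sum_{c=1}^k\|U^c\|_\ell\le C\mathfrak e_\ell\qquad(\ell=h,H).\tag{4.10}$$

It remains to bound the other parts of $\Delta$. Smoothing with a one-sided kernel of order at least $\beta$ gives

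$$\|\delta_\alpha\|_\infty\le C(\|\delta_\alpha\|_h+h^\beta)\le C\mathfrak e_h.$$

For $\psi$ as in the definition of $\pi_0$, apply Lemma 4.5 to $\psi-E\psi(\xi)$ with $f=W=1$. Since $\varphi\ge1/C$, (4.1) and (4.10) give $\pi_0\le C\mathfrak e_h$. Then (4.2) gives $\pi\le C\omega^{-1/2}\mathfrak e_h$. Altogether,

$$\Delta\le C\omega^{-1/2}g^{-4d}(\zeta_h+\zeta_Q)+C\omega^{1/2}\Delta.$$

The last term can be absorbed on the left. Choosing $g=g_1$,

$$\Delta\le Cg_1^{-5d}(\zeta_h+\zeta_Q)=Cg_0^{-s/2}(\zeta_h+\zeta_Q).\tag{4.11}$$

The theorem follows, since $\sup_{J^d}|v^*-v|\le C\Delta$ and $g_0^{-s/2}\log^4n=o(n^\eta)$. ■

**PROOF OF THEOREM 2.** Now take $g=g_0$, and recall that $(nh)^{-1/2}\asymp r_n$. By (2.3) or (A5), $g^{-4d}\zeta_Q=o(r_n)$. Also $g^{-4d}\zeta_H\le C\varepsilon^{-1}h^{1/4}r_n\log^4n=o(r_n)$. Hence (4.11) and (4.10) give

$$\omega\Delta'=o(r_n),\qquad\sum_c\|U^c\|_H=o(r_n).\tag{4.12}$$

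Since $c_m^*-c_m=\int_JD_{d01}$ and $\log(c_v^*/c_v)=\int_J\delta_d$, the claim about the constants follows. It also follows that absorbing them into the last components changes the estimation errors only by $o(r_n)$.

Fix $\alpha$ and $c\in\{1,2\}$. Let $\Psi$, $\tilde\Psi$ and $\Psi^*$ be $K_h(y_\alpha-x_\alpha)\chi$ multiplied by $F_{\alpha c}$, $\tilde F_{\alpha c}$ and $\tilde F^*_{\alpha c}$, respectively. Put $\mathfrak d_1=m_\alpha^*-m_\alpha$ and $\mathfrak d_2=\delta_\alpha$. The centred estimation error is

$$\{K_h*\mathfrak d_c(x_\alpha)-(P^*-P)\tilde\Psi\}+(P_{n,h}-P^*)(\Psi^*-\tilde\Psi)+(P_{n,h}-P)\tilde\Psi.\tag{4.13}$$

We treat these three terms in turn.

Since $|K_h(\cdot-x_\alpha)|_h\le C$, Lemma 4.5 gives

$$(P^*-P)\tilde\Psi=\sum_\gamma\int K_h(y_\alpha-x_\alpha)(W_{\alpha c}R_{\gamma c}^{\rm T}\varphi)^\sim U^c_\gamma(y_\gamma)\,dy+o(r_n).$$

For $\gamma\ne\alpha$, integrate $y_\gamma$ first. The smoothed factor has Lipschitz constant $O(1/H)$, so the term is $O(\|U^c\|_H)=o(r_n)$ by (4.12).

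For $\gamma=\alpha$, integrate $y_{-\alpha}$ first. On the support of the kernel, the resulting row vector is regular. By the definition of $W_{\alpha c}$, it is within $O(\omega)$ of the constant row that extracts $\mathfrak d_c$ from $U^c_\alpha$. By (4.5), the term equals $K_h*\mathfrak d_c(x_\alpha)+O(\omega\Delta)$. So the first term of (4.13) is $o(r_n)$.

By Lemmas 4.2 and 4.4, $F^*_{\alpha c}-F_{\alpha c}$ is a quadratic polynomial in $y_0$ with coefficients $O(\varepsilon)$. After smoothing, its variation is $O(\varepsilon g^{-2d})=O(\varepsilon^{1/2})$. By (4.1) and (2.1), the second term of (4.13) is $O(\varepsilon^{1/2}\zeta_h)=o(r_n)$.

For the third term, let $\iota=1\{y_0^2\le(nh)^{1/2}\}$. Since $P\Psi=0$,

$$(P_{n,h}-P)\tilde\Psi=P_n\Psi+(P_n-P)\{\iota(\tilde\Psi-\Psi)\}-P_n\{(1-\iota)\Psi\}-P\{(1-\iota)(\tilde\Psi-\Psi)\}.$$

The last two terms have expected absolute value at most

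$$CE\big[(1+\xi^2)1\{\xi^2>(nh)^{1/2}/C\}\big]=o(r_n),$$

by the uniform integrability of $\xi^4$. For any function $\Phi$ of a window with $|\Phi|\le Cn$,

$$\operatorname{var}(P_n\Phi)\le Cn^{-1}\{P(\Phi^2)\log n+n^{-1}\}.\tag{4.14}$$

This follows from the Cauchy–Schwarz inequality at lags up to $C\log n$ and from (A3) at larger lags. Since $|\tilde\Psi-\Psi|\le C\omega|K_h(y_\alpha-x_\alpha)|(1+y_0^2)\chi$, the second term has variance $o(r_n^2)$.

We have shown that (4.13) equals $P_n\Psi+o_p(r_n)$, uniformly over $\Theta$. The summands of $P_n\Psi$ are martingale differences with variance $O(1/h)$. Together with $K_h*w_\alpha-w_\alpha=O(h^\beta)$ at $x_\alpha$, this proves the uniform rates.

Consider the normalized sums $(nh)^{1/2}P_n\Psi$ for the indices $(\alpha,c)$ and $(\gamma,c')$. Their predictable covariation is

$$E\{\psi_c(\xi)\psi_{c'}(\xi)\}\;hP_n\{K_h(y_\alpha-x_\alpha)K_h(y_\gamma-x_\gamma)W_{\alpha c}W_{\gamma c'}\chi\}.$$

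Its variance tends to zero by (4.14). Its mean tends to $(\Sigma_\alpha)_{cc'}$ if $\gamma=\alpha$, and is $O(h)$ otherwise.

Each normalized summand is bounded by $C(nh)^{-1/2}(1+\xi_i^2)$ times the indicator of a predictable event of probability $O(h)$. Lindeberg's condition therefore follows from $E\xi^4<\infty$. These are the two conditions of the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1), and the Cramér–Wold device completes the proof. ■

**PROOF OF THEOREM 3.** Take normal innovations and put $u(t)=2+\sin t$. The reference model has $m=0$ and $v^0(x)=u(x_1)u(x_d)$.

All models below have uniformly bounded means, and variances uniformly bounded above and below. Their $d$-step transitions satisfy a common Doeblin condition, so (A3) holds for large $L$. For the same reason we may start all of them from independent standard normal values $n$ steps before the sample. This changes the law of the sample by $o(1)$ in total variation, uniformly. By Pinsker's inequality and Le Cam's two-point argument, it suffices to find alternatives, or mixtures of alternatives, with the stated separation and a small Kullback–Leibler divergence.

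For the term $r_n$, multiply the factor of lag $d$ by $\exp[a_0h^\beta\phi\{(\cdot-x_d)/h\}]$, where $\phi$ is a smooth bump with $\phi(0)=1$. The divergence is at most $Ca_0^2nh^{2\beta+1}\le Ca_0^2$. Under (A5a), include the factor $u(x_2)$ in both models.

For the term $\bar r_n$ we may assume $s\le1/4$, since otherwise $\bar r_n\le r_n$. We use bounded priors that match normal moments, as in Wang *et al.* (2008) and Shen *et al.* (2020). We also use weights whose squares sum to one, as in Aronow and Lopatto (2026).

Put $a=a_0\bar r_n$ with $a_0\le1$, and $\vartheta=a^{1/(2s)}$, so that $n\vartheta\le1$. Fix an integer $R>(4s+1)/(4s)$. Let $\varrho_j$, $j\in\mathbb Z$, be independent and bounded, with the first $R$ moments of $\mathrm N(0,1)$; Gaussian quadrature supplies such a law. With $\phi(t)=\cos(\pi t/2)1\{|t|\le1\}$, the alternatives are

$$m_\varrho(x)=\{au(x_d)\}^{1/2}\sum_j\varrho_j\,\phi(x_d/\vartheta-j),\qquad v^1(x)=\{u(x_1)-a\}u(x_d).$$

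They belong to $\Theta$ for large $L$, because $a^{1/2}=\vartheta^s$. Also $v^0-v^1=au(x_d)\ge a$.

Under the mixture, the law of $Y_i$ given the past is that of $Z+v^1(X_i)^{1/2}\xi$, where $Z$ has the posterior law of $m_\varrho(X_i)$ and $|Z|\le Ca^{1/2}$. Under the reference model it has the same form with $Z'\sim\mathrm N\{0,au(Y_{i-d})\}$ in place of $Z$.

Write $v^1=v^1(X_i)$, and expand the normal density in its mean. For small $a$, the two conditional densities differ at $y$ by at most

$$C\Big(\sum_{l<R}|EZ^l-EZ'^l|+a^{R/2}\Big)e^{-y^2/(3v^1)}.$$

The conditional density under the mixture is at least $C^{-1}e^{-3y^2/(5v^1)}$. Let $\mathrm{KL}_i$ be the divergence of the reference conditional law from that of the mixture. Bounding it by the $\chi^2$ divergence gives

$$\mathrm{KL}_i\le C\Big\{\sum_{l<R}(EZ^l-EZ'^l)^2+a^R\Big\}.$$

Define

$$T_i=\sum_{i'<i}(1+|Y_{i'}|)\,1\{|Y_{i'-d}-Y_{i-d}|\le2\vartheta\}.$$

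At most two of the $\varrho_j$ enter $Z$. If $T_i=0$, they have not entered the likelihood and still have their prior law. The moments of $Z$ and $Z'$ up to order $R$ then agree, because $\sum_j\phi^2(\cdot-j)=1$.

If $T_i>0$, then $T_i\ge1$, and the moments of order $l\ge2$ are $O(a)$. Given the other coefficients, the log-likelihood varies by at most $Ca^{1/2}T_i$ as a function of either relevant $\varrho_j$. Since the prior is bounded and centred, the posterior mean of $\varrho_j$ is $O(a^{1/2}T_i)$. Hence $|EZ|\le CaT_i$. In both cases

$$\mathrm{KL}_i\le C(a^R+a^2T_i^2).$$

Under the reference model every conditional density is bounded by a fixed multiple of a normal density. The joint density of any fixed number of distinct observations is therefore bounded by a product of such envelopes. Expanding the square gives $ET_i^2\le C(n\vartheta+n^2\vartheta^2)\le Cn\vartheta$.

By the chain rule, the total divergence is at most

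$$C(na^R+n^2\vartheta a^2)=o(1)+Ca_0^{2+1/(2s)}.$$

This is as small as we wish for small $a_0$, which proves the theorem. ■

## REFERENCES

ARONOW, P. M. and LOPATTO, P. (2026) Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

BERBEE, H. C. P. (1979) *Random Walks with Stationary Increments and Renewal Theory*. Amsterdam: Mathematisch Centrum.

BICKEL, P. J. and RITOV, Y. (1988) Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50, 381–93.

BÔCHER, M. (1900) The theory of linear dependence. *Ann. Math.* 2, 81–96.

CHESHER, A. (1991) The effect of measurement error. *Biometrika* 78, 451–62.

DAUBECHIES, I. and LAGARIAS, J. C. (1991) Two-scale difference equations I. *SIAM J. Math. Anal.* 22, 1388–1410.

DENG, R., SHEN, G. and CHAN, N. H. (2026) Nonparametric GARCH: an iterated neural estimator. arXiv:2611.04157.

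DOBRIBAN, E., MUKHERJEE, R., ROBINS, J. M. and WANG, Z. (2026) Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

ENGLE, R. F. (1982) Autoregressive conditional heteroscedasticity with estimates of the variance of U.K. inflation. *Econometrica* 50, 987–1008.

EVDOKIMOV, K. S. and ZELENEEV, A. (2023) Simple estimation of semiparametric models with measurement errors. Preprint.

FAN, J. and YAO, Q. (1998) Efficient estimation of conditional variance functions in stochastic regression. *Biometrika* 85, 645–60.

HALL, P. and HEYDE, C. C. (1980) *Martingale Limit Theory and its Application*. New York: Academic Press.

HÄRDLE, W. and TSYBAKOV, A. B. (1997) Local polynomial estimators of the volatility function in nonparametric autoregression. *J. Economet.* 81, 223–42.

KIM, W. and LINTON, O. (2004) The LIVE method for generalized additive volatility models. *Economet. Theory* 20, 1094–1139.

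LEE, Y. K., MAMMEN, E. and PARK, B. U. (2012) Flexible generalized varying coefficient regression models. *Ann. Stat.* 40, 1906–33.

LINTON, O. B. (1997) Efficient estimation of additive nonparametric regression models. *Biometrika* 84, 469–73.

LIU, R., YANG, L. and HÄRDLE, W. K. (2013) Oracally efficient two-step estimation of generalized additive model. *J. Am. Stat. Assoc.* 108, 619–31.

MACKEY, L., SYRGKANIS, V. and ZADIK, I. (2018) Orthogonal machine learning: power and limitations. In *Proceedings of the 35th International Conference on Machine Learning*.

MAMMEN, E., LINTON, O. and NIELSEN, J. P. (1999) The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. *Ann. Stat.* 27, 1443–90.

MARCINKIEWICZ, J. (1939) Sur une propriété de la loi de Gauss. *Math. Z.* 44, 612–18.

REIERSØL, O. (1950) Identifiability of a linear relation between variables which are subject to error. *Econometrica* 18, 375–89.

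ROBINS, J., LI, L., TCHETGEN, E. and VAN DER VAART, A. (2008) Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.

SHEN, Y., GAO, C., WITTEN, D. and HAN, F. (2020) Optimal estimation of variance in nonparametric regression with random design. *Ann. Stat.* 48, 3589–3618.

VAN DE GEER, S. and MURO, A. (2014) The additive model with different smoothness for the components. arXiv:1405.6584.

WAHL, M. (2014) A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088.

WANG, L., BROWN, L. D., CAI, T. T. and LEVINE, M. (2008) Effect of mean on variance function estimation in nonparametric regression. *Ann. Stat.* 36, 646–64.

WANG, L. and YANG, L. (2007) Spline-backfitted kernel smoothing of nonlinear additive autoregression model. *Ann. Stat.* 35, 2474–2503.

WOLFOWITZ, J. (1957) The minimum distance method. *Ann. Math. Stat.* 28, 75–88.

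YANG, L., HÄRDLE, W. and NIELSEN, J. P. (1999) Nonparametric autoregression with multiplicative volatility and additive mean. *J. Time Ser. Anal.* 20, 579–604.
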